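# The adaptive three-term Perry method with Wolfe steps finds approximate stationary points of every $C^1$ function that is bounded below

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Ning proved that their three-term Perry conjugate gradient method with Wolfe steps satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We prove this for every continuously differentiable function that is bounded below, with or without truncation of the conjugate gradient parameter. If the iterates are bounded, then $\|g_k\|\to0$. For a function bounded below with Lipschitz gradient, the running minima of $\|g_k\|$ are square summable. This gives an $O(\varepsilon^{-2})$ iteration bound without restarts, an angle condition or a bounded level set. Under the original hypotheses we obtain $\sum\|g_k\|^3<\infty$. In dimension at least three, both summability statements have exact converses. These results extend to Hölder gradients. The upper bounds hold for every sufficient descent method with Wolfe steps whose direction is bounded by a multiple of the gradient norm plus a multiple of the length of the previous step.

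*Keywords:* unconstrained optimization, three-term conjugate gradient method, Wolfe line search, global convergence, iteration complexity

*2020 MSC:* 90C53, 90C26, 65K05

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $f$ is continuously differentiable and may be non-convex. A line search method generates points $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The step size $\alpha_k>0$ satisfies the Wolfe conditions [2]
$$f_{k+1}-f_k\le\rho\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma\,g_k^Ts_k,\tag{2}$$
with $0<\rho<\sigma<1$. The strong Wolfe conditions also require $|g_{k+1}^Ts_k|\le-\sigma g_k^Ts_k$.

Many conjugate gradient directions are derived from quasi-Newton ideas, among them those of Perry [3], Dai and Liao [4], Hager and Zhang [5], and Dai and Kou [6]. By comparing a symmetric Perry matrix with the self-scaling memoryless BFGS matrix, Yao and Ning [1] obtained the method NTPA. It takes $d_1=-g_1$ and
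$$d_{k+1}=-g_{k+1}+\max\{\beta_k,0\}\,d_k+\delta_ky_k,\tag{3}$$
where
$$\beta_k=\frac{t_kg_{k+1}^Ty_k-g_{k+1}^Ts_k}{d_k^Ty_k},\qquad \delta_k=\frac{t_kg_{k+1}^Ts_k}{s_k^Ty_k},$$
$$t_k=\min\Big\{\frac1{1+a_k},\frac{s_k^Ty_k}{\|y_k\|^2}\Big\},\qquad a_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}.$$
Their main result [1, Theorem 2] states that $\liminf\|g_k\|=0$ if the level set $\Gamma=\{x:f(x)\le f_1\}$ is bounded and $\nabla f$ is Lipschitz continuous near $\Gamma$.

The proof in [1] follows Gilbert and Nocedal [7], and it uses both the boundedness of $\Gamma$ and the truncation of $\beta_k$. Dai et al. [8] showed that neither can be relaxed for methods of Polak–Ribière type. More recently, Diao [9] constructed a smooth function, bounded below and with Lipschitz gradient, on which the Hestenes–Stiefel, BFGS and limited memory BFGS methods keep $\|g_k\|=1$ under strong Wolfe steps.

Stronger guarantees are known for *gradient-related* directions, which satisfy
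$$-g_k^Td_k\ge c\|g_k\|^2,\qquad \|d_k\|\le A\|g_k\|.\tag{4}$$
If $f$ is bounded below and has a Lipschitz gradient, such directions reach $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2})$ iterations [10]. This is the optimal dimension-free order for first-order methods [11]. See [12] for a refinement to $o(\varepsilon^{-2})$ on a fixed problem, and [13] for gradient descent with Hölder gradients. The complexity results for conjugate gradient and momentum methods in [14, 15, 16, 17, 18] enforce (4), or a similar angle condition, by restarts or other safeguards.

NTPA has no such safeguard, and we shall see that its directions can become asymptotically orthogonal to the gradient along a subsequence. We analyze it without modification. Put $\mu_k=\min_{i\le k}\|g_i\|$. For $f\in C^1$ bounded below and any Wolfe steps, we prove the following.

| Further hypotheses | Conclusion |
|---|---|
| none | $\liminf\lVert g_k\rVert=0$ |
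| bounded iterates | $\lim\lVert g_k\rVert=0$ |
| $\nu$-Hölder gradient | $\sum\mu_k^{1+1/\nu}<\infty$, and $O(\varepsilon^{-1-1/\nu})$ iterations suffice |
| $\nu$-Hölder gradient, bounded iterates | $\sum\lVert g_k\rVert^{2+1/\nu}<\infty$ |

The first line removes both hypotheses of [1, Theorem 2], keeping only a lower bound on $f$. The last line with $\nu=1$ strengthens its conclusion under the original hypotheses. For $n\ge3$ this strengthening is exact: a positive sequence occurs as a subsequence of the gradient norms, for some such function and some Wolfe steps, if and only if its cubes are summable.

Section 2 introduces a class of directions that contains both NTPA and (4). Section 3 proves the four statements for the whole class. Section 4 gives the examples that show their sharpness for NTPA.

## 2. Motivations and a class of directions containing the Perry method

### 2.1. Motivations

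Without truncation, (3) reads $d_{k+1}=-Q_{k+1}g_{k+1}$ with
$$Q_{k+1}=I-t_k\frac{s_ky_k^T+y_ks_k^T}{s_k^Ty_k}+\frac{s_ks_k^T}{s_k^Ty_k}.$$
The choice of $t_k$ keeps the rank-two term bounded. The rank-one term may be arbitrarily large, but it sends $g_{k+1}$ to a multiple of $s_k$ whose coefficient is bounded under (2). Thus a direction can be long relative to the gradient only if the previous step was long. Our analysis charges such directions to the decrease of $f$ in earlier iterations.

### 2.2. Bounds for the Perry direction

For $s,g,h\in\mathbb R^n$ put $y=h-g$, and suppose that $s^Ty>0$. Define
$$a=\frac{\|s\|^2\|y\|^2}{(s^Ty)^2},\quad t=\min\Big\{\frac1{1+a},\frac{s^Ty}{\|y\|^2}\Big\},\quad \xi=t\,\frac{h^Ty}{s^Ty},\quad \omega=\frac{h^Ts}{s^Ty},$$
$$T(s,g,h)=-h+P(\xi-\omega)\,s+t\omega y.\tag{5}$$
With $P(r)=\max\{r,0\}$, formula (3) is $d_{k+1}=T(s_k,g_k,g_{k+1})$. With $P(r)=r$ we obtain the untruncated method. From now on, NTPA means either version. In both cases $T$ is continuous on its domain.

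**Lemma 1.** *If $s^Ty>0$, then*
$$\max\{|\xi|\,\|s\|,\ t|\omega|\,\|y\|\}\le\frac{\sqrt a}{1+a}\|h\|\le\frac12\|h\|,\tag{6}$$
$$h^TT(s,g,h)\le-\frac12\|h\|^2,\qquad \|T(s,g,h)\|\le2\|h\|+|\omega|\,\|s\|.\tag{7}$$

*Proof.* By the Cauchy–Schwarz inequality, both quantities on the left of (6) are at most $t\sqrt a\,\|h\|$. This proves (6). The second inequality in (7) follows because $|P(r)|\le|r|$.

If $P(\xi-\omega)=\xi-\omega$, the computation in [1, Lemma 1] gives
$$h^TT=-\|h\|^2+2t\omega h^Ty-\omega^2s^Ty\le-(1-t)\|h\|^2-\omega^2\big(s^Ty-t\|y\|^2\big)\le-\tfrac12\|h\|^2,$$
since $a\ge1$ implies $t\le1/2$. Otherwise $T=-h+t\omega y$, and the same bound follows from (6). ∎

### 2.3. The corresponding class of methods

**Definition 1.** A run of a line search method is *step-related* if its steps satisfy (2) and there are constants $c,A,B>0$ such that, with $s_0=0$,
$$-g_k^Td_k\ge c\|g_k\|^2,\qquad \|d_k\|\le A\|g_k\|+B\|s_{k-1}\|\qquad(k\ge1).\tag{8}$$

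No smallness condition is placed on $B$, and no bound is imposed on $\alpha_k$. We write
$$\gamma_k=\|g_k\|,\qquad D_k=-g_k^Ts_k.$$

**Lemma 2.** *Every run of NTPA with Wolfe steps is step-related, with $c=1/2$, $A=2$ and $B=1/(1-\sigma)$.*

*Proof.* The case $k=1$ is clear. Suppose that (8) holds at $k$ and $g_k\ne0$. Then $D_k>0$, and (2) gives $s_k^Ty_k\ge(1-\sigma)D_k>0$. Hence $d_{k+1}$ is defined, and
$$\omega=\frac{g_{k+1}^Ts_k}{s_k^Ty_k}=1-\frac{D_k}{s_k^Ty_k}\in\Big[-\frac{\sigma}{1-\sigma},\,1\Big).$$
Now (7) gives (8) at $k+1$. ∎

## 3. Convergence analysis

We suppose that $g_k\neq0$ for all $k$. If a run stops at a stationary point, the estimates below hold with sums over the steps taken. The first of the following assumptions is in force throughout. The second is used only where stated.

**Assumption 1.** The function $f$ is continuously differentiable on $\mathbb R^n$, and $\Delta:=f_1-\inf f<\infty$.

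**Assumption 2.** There are $\nu\in(0,1]$ and $L>0$ such that $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ on an open set containing $\Gamma$.

Under Assumption 1, a Wolfe step exists along every descent direction [19, Lemma 3.1]. By (2),
$$\sum_{k\ge1}D_k\le\frac\Delta\rho,\qquad \|y_k\|\ge(1-\sigma)\frac{D_k}{\|s_k\|}.\tag{9}$$

In a step-related run, call the index $k$ *regular* if $\|d_k\|\le2A\gamma_k$, and *irregular* otherwise. The index $1$ is regular. Put $\kappa=c/(2A)$. At regular indices the usual estimates apply.

**Lemma 3.** *If $k$ is regular, then*
$$D_k\ge\kappa\gamma_k\|s_k\|,\qquad \|y_k\|\ge(1-\sigma)\kappa\gamma_k.\tag{10}$$
*If Assumption 2 also holds, then*
$$\gamma_k^{1+1/\nu}\le C_\nu D_k,\qquad C_\nu:=\frac1\kappa\Big(\frac{L}{(1-\sigma)\kappa}\Big)^{1/\nu}.\tag{11}$$

*Proof.* We have $D_k/\|s_k\|=-g_k^Td_k/\|d_k\|\ge\kappa\gamma_k$, and (9) completes the proof of (10). Under Assumption 2, $L\|s_k\|^\nu\ge(1-\sigma)\kappa\gamma_k$. Substituting this into the first inequality of (10) gives (11). ∎

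The next lemma is the main estimate. It controls the irregular indices without any modulus of continuity for the gradient. We use Carleman's inequality [20, Theorem 334]: for nonnegative numbers $u_l$,
$$\sum_{m\ge1}(u_1u_2\cdots u_m)^{1/m}\le \mathrm e\sum_{l\ge1}u_l,$$
where $\mathrm e$ is Euler's number.

**Lemma 4.** *Every step-related run satisfies*
$$\sum_{k\ \mathrm{irregular}}\mu_k^2\le\frac{2\mathrm eB}{c}\cdot\frac{\Delta}{\rho}.\tag{12}$$

*Proof.* If $l+1$ is irregular, then $A\gamma_{l+1}<\|d_{l+1}\|/2$. Hence (8) gives
$$2A\gamma_{l+1}<\|d_{l+1}\|\le2B\|s_l\|=2B\alpha_l\|d_l\|.\tag{13}$$
Since $D_l\ge c\alpha_l\gamma_l^2$, it follows that
$$u_l:=\frac{2B}{c}D_l\ge\gamma_l^2\,\frac{\|d_{l+1}\|}{\|d_l\|}.$$

Let $J=\{i+1,i+2,\dots\}$ be a maximal block of consecutive irregular indices, finite or infinite. The index $i$ is regular, so $\|d_m\|/\|d_i\|\ge\gamma_m/\gamma_i$ for each $m\in J$. Therefore
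$$\prod_{l=i}^{m-1}u_l\ \ge\ \frac{\|d_m\|}{\|d_i\|}\prod_{l=i}^{m-1}\gamma_l^2\ \ge\ \frac{\gamma_m}{\gamma_i}\prod_{l=i}^{m-1}\gamma_l^2\ =\ \prod_{l=i}^{m-1}\gamma_l\gamma_{l+1}\ \ge\ \mu_m^{2(m-i)}.$$
Thus $\mu_m^2$ is at most the geometric mean of $u_i,\dots,u_{m-1}$. Carleman's inequality yields
$$\sum_{m\in J}\mu_m^2\le \mathrm e\sum_{m\in J}u_{m-1}.$$
The blocks are disjoint. Summing over them and using (9) proves (12). ∎

If the iterates are bounded, then $G:=\sup_k\gamma_k$ is finite, and by (8) so is $M:=\sup_k\|d_k\|$. In that case every index satisfies
$$D_k\ge\frac cM\,\gamma_k^2\,\|s_k\|.\tag{14}$$

We can now prove global convergence.

**Theorem 1.** *Under Assumption 1 alone, every step-related run, and in particular every run of NTPA with Wolfe steps, satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$
*If the iterates are bounded, as they are when $\Gamma$ is bounded, then $\lim_{k\to\infty}\|g_k\|=0$.*

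*Proof.* If the first assertion fails, there is $\varepsilon>0$ with $\mu_k\ge\varepsilon$ for all $k$. By Lemma 4, all sufficiently large indices are regular. Then (9) and (10) give $\sum\|s_k\|<\infty$, so $x_k$ converges. Continuity of $\nabla f$ gives $y_k\to0$, which contradicts the second inequality of (10).

Now let the iterates be bounded, and suppose that $\gamma_k\ge\varepsilon>0$ for all $k$ in an infinite set. We take limits along this set. By (9) and (14), $s_k\to0$. Since $\nabla f$ is uniformly continuous on bounded sets, $y_k\to0$, and so eventually $\gamma_{k+1}\ge\varepsilon/2$. The same argument then gives $s_{k+1}\to0$ and $y_{k+1}\to0$.

Because $s_k\to0$, inequality (13) shows that $k+1$ is eventually regular. But then (10) gives $\|y_{k+1}\|\ge(1-\sigma)\kappa\varepsilon/2$, a contradiction. ∎

Under Assumption 2, the same division of the indices gives a rate. The level set may still be unbounded.

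**Theorem 2.** *Let Assumptions 1 and 2 hold. For a step-related run, let $N_\varepsilon$ be the number of steps taken before the first iterate with $\|g_k\|\le\varepsilon$. Then*
$$\sum_{k\ge1}\mu_k^{1+1/\nu}\le\Big(C_\nu+\frac{2\mathrm eB}{c}\gamma_1^{1/\nu-1}\Big)\frac\Delta\rho,\qquad N_\varepsilon\le\Big(\frac{C_\nu}{\varepsilon^{1+1/\nu}}+\frac{2\mathrm eB}{c\,\varepsilon^{2}}\Big)\frac\Delta\rho,\tag{15}$$
*and $\mu_k=o(k^{-\nu/(1+\nu)})$. In particular, for NTPA and $\nu=1$,*
$$\sum_{k\ge1}\min_{i\le k}\|g_i\|^2\le\frac{(64L+4\mathrm e)\Delta}{\rho(1-\sigma)},\qquad N_\varepsilon\le\frac{(64L+4\mathrm e)\Delta}{\rho(1-\sigma)\,\varepsilon^2}.\tag{16}$$

*Proof.* By (9) and (11), the sum of $\mu_k^{1+1/\nu}$ over the regular indices is at most $C_\nu\Delta/\rho$. At irregular indices, use $\mu_k^{1+1/\nu}\le\gamma_1^{1/\nu-1}\mu_k^2$ and Lemma 4. This proves the first bound in (15).

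The number $N_\varepsilon$ counts the indices with $\mu_k>\varepsilon$. Counting the regular ones by (11) and the irregular ones by (12) proves the second bound.

A nonincreasing summable sequence is $o(1/k)$, which gives the rate. Finally, (16) follows from Lemma 2, for which $\kappa=1/8$. ∎

These bounds count iterations. The number of function evaluations also depends on how the Wolfe steps are found.

Theorem 2 concerns the best gradient found so far. The next result controls all the gradients. With $\nu=1$, it applies under the hypotheses of [1, Theorem 2].

**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider a step-related run with bounded iterates. Then*
$$\|g_k\|^{2+1/\nu}\le C_*(f_k-f_{k+2})\qquad(k\ge1),\tag{17}$$
*where*
$$C_*=\frac1\rho\max\Big\{\frac{M(2L)^{1/\nu}}{c},\ 2^{1+1/\nu}C_\nu G,\ \frac{2BMG^{1/\nu-1}}{cA}\Big\}.$$
*Consequently $\sum_k\|g_k\|^{2+1/\nu}\le2C_*\Delta$. In particular, at most $2C_*\Delta\,\varepsilon^{-2-1/\nu}$ iterates of the entire run have $\|g_k\|\ge\varepsilon$.*

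*Proof.* If $\|y_k\|\ge\gamma_k/2$, then $\|s_k\|\ge(\gamma_k/(2L))^{1/\nu}$, and (14) gives
$$\gamma_k^{2+1/\nu}\le\frac{M(2L)^{1/\nu}}{c}D_k.$$

Otherwise $\gamma_{k+1}>\gamma_k/2$. If $k+1$ is regular, then (11) gives
$$\gamma_k^{2+1/\nu}\le G(2\gamma_{k+1})^{1+1/\nu}\le2^{1+1/\nu}C_\nu G\,D_{k+1}.$$
If $k+1$ is irregular, then (13) gives $\|s_k\|\ge A\gamma_k/(2B)$, and (14) yields
$$\gamma_k^{2+1/\nu}\le G^{1/\nu-1}\gamma_k^3\le\frac{2BMG^{1/\nu-1}}{cA}D_k.$$

Since $\rho(D_k+D_{k+1})\le f_k-f_{k+2}$, inequality (17) holds in all three cases. The remaining assertions follow by summation. ∎

## 4. Worst-case examples

The algorithm is unchanged, so we refer to [1] for numerical tests and examine here the sharpness of Section 3. Fix $0<\rho<\sigma<1$, $\nu\in(0,1]$ and either version of NTPA. The examples use strong Wolfe steps. We do not claim that a particular line search code would select them.

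### 4.1. Prescribing a run

As in [21, 22], we first prescribe points and gradients and then fit a function to them. Following Mascarenhas [23], we use Whitney's extension theorem for the second step.

Call a sequence of pairs $(x_k,g_k)$ with $g_k\ne0$ an *orbit* if each $s_k$ is a positive multiple of $d_k$, where
$$d_1=-g_1,\qquad d_{k+1}=T(s_k,g_k,g_{k+1}),$$
and if $|g_{k+1}^Ts_k|\le\sigma D_k$ for all $k$. By (7) and induction, $D_k>0$ and $s_k^Ty_k>0$, so $T$ is defined at each stage.

**Lemma 5.** *Let $(x_k,g_k)$ be an orbit, and let the numbers $f_k$ satisfy $f_k-f_{k+1}\ge D_k$. Suppose that $(f_k)$ and $(g_k)$ are bounded and that, for some $C$,*
$$|f_k-f_l|\le C\|x_k-x_l\|^{1+\nu},\qquad\|g_k\|\le C\|x_k-x_l\|^\nu\qquad(k\ne l).\tag{18}$$
*Then the orbit is a run of NTPA with strong Wolfe steps on a bounded function whose gradient is $\nu$-Hölder on $\mathbb R^n$. If $(x_k)$ is bounded, the function can be chosen coercive instead of bounded.*

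*Proof.* We use Whitney's theorem in the following form [24, Chapter VI, Theorem 4]. Let $F$ and $V$ be bounded scalar and vector functions on a closed set, with
$$|F(x')-F(x)-V(x)^T(x'-x)|\le C'\|x'-x\|^{1+\nu},\qquad\|V(x')-V(x)\|\le C'\|x'-x\|^\nu.$$
Then $F$ has a bounded $C^1$ extension to $\mathbb R^n$ whose gradient is $\nu$-Hölder and extends $V$.

By (18), the data $F(x_k)=f_k$ and $V(x_k)=g_k$ satisfy these inequalities with $C'=2C$. They are uniformly continuous, so they extend to the closure of $\{x_k\}$ with the same inequalities. Let $f$ be the Whitney extension. The first Wolfe condition follows from $f_k-f_{k+1}\ge D_k$, and the strong curvature condition is part of the definition of an orbit.

If $\|x_k\|<R$ for all $k$, add $\max\{\|x\|-R,0\}^{1+\nu}$ to $f$. This term is coercive, has a $\nu$-Hölder gradient, and vanishes near every iterate. ∎

The next lemma uses very small gradients at the odd iterates to steer the orbit through prescribed points.

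**Lemma 6.** *Let $n\ge2$, let $w_0,w_1,\ldots\in\mathbb R^n$, and let $b_j,\lambda_j,\eta_j>0$ for $j\ge1$. Suppose that $\|w_1-w_0\|\ge1$ and $\|w_{j+1}-w_j\|\ge\lambda_j+1$ for $j\ge1$. Then there is an orbit with $x_1=w_0$ such that, for all $j\ge1$,*
$$x_{2j}=w_j,\qquad\|g_{2j}\|=b_j,\qquad\|s_{2j}\|=\lambda_j,\qquad\|s_{2j-1}\|\ge1,$$
$$\max\{\|g_{2j-1}\|,D_{2j-1}\}\le\eta_j,\qquad D_{2j}\le\frac{b_j^2\lambda_j}{\sigma\|s_{2j-1}\|}.\tag{19}$$

*Proof.* We first establish two properties of $T$.

(a) *Let $g^Ts<0$ and $0<\eta\le\sigma|g^Ts|/\|s\|$. For every $u\neq0$ there is $h$ with $\|h\|=\eta$ and $|h^Ts|\le\sigma|g^Ts|$ such that $T(s,g,h)$ is a positive multiple of $u$.*

Every $h$ of norm $\eta$ satisfies $|h^Ts|\le\sigma|g^Ts|$, and hence $s^T(h-g)>0$. By (7), the map
$$\Psi(v)=\frac{T(s,g,-\eta v)}{\|T(s,g,-\eta v)\|}$$
is a continuous self-map of the unit sphere with $v^T\Psi(v)>0$. Normalizing the segment from $v$ to $\Psi(v)$ gives a homotopy to the identity. Thus $\Psi$ has degree one and is onto.

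(b) *Let $s\ne0$ and $b>0$. For every sufficiently small $g$ with $g^Ts<0$, there is $h$ with $\|h\|=b$ and $h^Ts=\sigma g^Ts$ such that $d=T(s,g,h)$ satisfies $-h^Td/\|d\|\le b^2/(\sigma\|s\|)$.*

Fix a unit vector $v\perp s$, and put
$$h=\sigma\frac{g^Ts}{\|s\|^2}s+b'v,$$
with $b'>0$ chosen so that $\|h\|=b$. Then $s^Ty=(1-\sigma)|g^Ts|>0$ and $\omega=-\sigma/(1-\sigma)$. As $g\to0$, both $h$ and $y$ tend to $bv$, and $a\to\infty$. By (6), $\xi\to0$ and $t\omega y\to0$. For either choice of $P$, therefore,
$$d\to-bv+\frac{\sigma}{1-\sigma}s,\qquad -\frac{h^Td}{\|d\|}\to\frac{b^2}{\sqrt{b^2+\sigma^2\|s\|^2/(1-\sigma)^2}}<\frac{b^2}{\sigma\|s\|}.$$
This proves (b).

Now suppose that the points up to $x_{2j-1}$ and the gradients up to $g_{2j-2}$ have been chosen. Put $x_{2j}=w_j$. The hypotheses give $\|s_{2j-1}\|\ge1$. We can choose an arbitrarily small $g_{2j-1}\ne0$ for which $d_{2j-1}$ is a positive multiple of $s_{2j-1}$. This is immediate for $j=1$, and it follows from (a) for $j>1$. The descent property gives $g_{2j-1}^Ts_{2j-1}<0$.

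Take $g_{2j-1}$ so small that the first inequality of (19) holds and (b) applies with $s=s_{2j-1}$ and $b=b_j$. Let $g_{2j}$ be the vector given by (b), and put $x_{2j+1}=w_j+\lambda_jd_{2j}/\|d_{2j}\|$. The second inequality of (19) follows, and the induction continues. ∎

To keep the orbit bounded, we must place the points $w_j$ so that (18) holds. The next construction combines the interval coding of Gilbert and Moore [25] with a Cantor-type arrangement in the spirit of Whitney [26].

**Lemma 7.** *Let $\pi_j>0$ with $\sum_{j\ge1}\pi_j=1$, and put $\tau_j=\sum_{i\ge j}\pi_i$. There are points $z_j\in\mathbb R^3$ with $\|z_j\|\le3$, and numbers $r_j\in(0,1/2]$ with $r_j^3\ge\pi_j/16$, such that*
$$\|z_i-z_j\|\ge r_i+r_j,\qquad\tau_i-\tau_{j+1}\le18\|z_i-z_j\|^2\qquad(i<j).\tag{20}$$

*Proof.* Let $m_j$ be the least integer with $8^{-m_j}\le\pi_j/2$, and put $r_j=2^{-m_j}$. Then $m_j\ge1$ and $r_j^3>\pi_j/16$.

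The interval $[\tau_{j+1},\tau_j)$ contains an interval $I_j=[l8^{-m_j},(l+1)8^{-m_j})$ with $l$ an integer. This interval is specified by a word of $m_j$ digits in base eight. Identify the eight digits with the points of $\{-1,1\}^3$, and write the word as $v_{j,1},\dots,v_{j,m_j}$. Define
$$z_j=\sum_{l=1}^{m_j}q_lv_{j,l},\qquad q_l=2^{-l}+(2/5)^l.$$
Then $\|z_j\|\le\frac53\sqrt3<3$.

Let $i<j$. Since $I_i$ and $I_j$ are disjoint, neither word is a prefix of the other. Let $p\le\min\{m_i,m_j\}$ be the first position at which they differ. For $m\ge p$,
$$q_p-\sum_{l=p+1}^mq_l\ge2^{-m}+\tfrac13(2/5)^p.$$
Looking at a coordinate in which $v_{i,p}$ and $v_{j,p}$ differ, we obtain
$$\|z_i-z_j\|\ge r_i+r_j+\tfrac23(2/5)^p.$$
Moreover, $I_i$ and $I_j$ lie in a common interval of length $8^{1-p}$. Hence
$$\tau_i-\tau_{j+1}\le\pi_i+\pi_j+8^{1-p}\le16(r_i^2+r_j^2)+8(2/5)^{2p}\le18\|z_i-z_j\|^2.\qquad∎$$

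### 4.2. Converses of the summability theorems

Let $e_1$ denote the first coordinate vector.

**Theorem 4.** *Let $n\ge3$. For a sequence of positive numbers $b_j$, the following are equivalent.*

1. *$\sum_jb_j^{2+1/\nu}<\infty$.*
2. *There are a coercive function on $\mathbb R^n$ with $\nu$-Hölder gradient and a run of NTPA with strong Wolfe steps such that $\|g_{2j}\|=b_j$ for all $j$.*
3. *$(b_j)$ is a subsequence of $(\|g_k\|)$ for a run of NTPA with Wolfe steps on a function satisfying Assumptions 1 and 2 with $\Gamma$ bounded.*

*Proof.* Statement 2 implies statement 3, and statement 3 implies statement 1 by Theorem 3. Assume statement 1.

*The points.* Put $S=\sum b_j^{2+1/\nu}$ and $\pi_j=b_j^{2+1/\nu}/S$. Take $\tau_j$, $r_j$ and $z_j\in\mathbb R^3\subseteq\mathbb R^n$ from Lemma 7, and set
$$w_0=0,\qquad w_j=z_j+6(-1)^je_1.$$
For $i,j\ge1$ we have $3\le\|w_j\|\le9$, and $\|w_i-w_j\|\ge6$ when $i$ and $j$ have opposite parity. Thus $\|w_i-w_j\|\ge\|z_i-z_j\|$ in all cases.

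Since $(b_j)$ is bounded and
$$b_j^{3/\nu}=S\,b_j^{2/\nu-2}\pi_j\le16S\,b_j^{2/\nu-2}r_j^3,$$
there is $\theta>0$ such that $\lambda_j:=\theta b_j^{1/\nu}\le r_j/2$ for all $j$.

*The orbit and the values.* Put $K=\theta S/\sigma$, so that $b_j^2\lambda_j/\sigma=K\pi_j$. Apply Lemma 6 with $\eta_1=1$ and $\eta_{j+1}=\min\{b_j,K\pi_j\}$. The resulting orbit satisfies $\|x_k\|<10$ and
$$D_1\le1,\qquad D_{2j}\le K\pi_j,\qquad D_{2j+1}\le K\pi_j.$$
Define
$$f_1=2K+1,\qquad f_{2j}=2K\tau_j,\qquad f_{2j+1}=2K\tau_j-K\pi_j.$$
Then $f_k-f_{k+1}\ge D_k$ for all $k$, and the values and gradients are bounded.

*Verification of (18).* The point $x_1$ is at distance at least $2$ from all other iterates, so (18) holds for pairs that contain it.

Put $E_j=\{x_{2j},x_{2j+1}\}$. The two points of $E_j$ are at distance $\lambda_j$. Their gradients have norm at most $b_j=(\lambda_j/\theta)^\nu$, and their values differ by
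$$K\pi_j=\frac{b_j}{\sigma\theta^\nu}\lambda_j^{1+\nu}.$$
So (18) holds within $E_j$, uniformly in $j$.

Finally, let $x\in E_i$ and $x'\in E_j$ with $i<j$. By (20),
$$\|x-x'\|\ge\|z_i-z_j\|-\lambda_i-\lambda_j\ge\tfrac12\|z_i-z_j\|\ge\lambda_i+\lambda_j.$$
Both gradients therefore have norm at most $(\|x-x'\|/\theta)^\nu$. The values differ by at most
$$2K(\tau_i-\tau_{j+1})\le144K\|x-x'\|^2\le144K\cdot20^{1-\nu}\|x-x'\|^{1+\nu}.$$
Thus (18) holds, and Lemma 5 gives statement 2. ∎

For example, take $\nu=1$ and $b_j=j^{-1/3}(\log(j+1))^{-2/3}$. We obtain a run under the hypotheses of [1] with $\sum\|g_k\|^p=\infty$ for every $0<p<3$. The Zoutendijk condition $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$ [19, Theorem 3.2] then shows that the cosines of the angles between $d_k$ and $-g_k$ have infimum zero. Hence (16) does not follow from the theory of gradient-related directions.

Theorem 2 also has a converse. As in that theorem, the level set is allowed to be unbounded.

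**Theorem 5.** *Let $n\ge3$, and let $(b_k)$ be positive and nonincreasing. There is a run of NTPA with Wolfe steps, on a function satisfying Assumptions 1 and 2, with $\mu_k=b_k$ for all $k$, if and only if $\sum b_k^{1+1/\nu}<\infty$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, we construct an orbit with
$$\|g_k\|=b_k,\qquad\|s_k\|=b_k^{1/\nu},\qquad e_1^Ts_k=\tfrac12\|s_k\|.\tag{21}$$
This is clearly possible for $k=1$. Given $g_k$ and $s_k$, put $u=s_k/\|s_k\|$ and write $e_1=\frac12u+\frac{\sqrt3}2v_0$, where $v_0\perp u$ is a unit vector.

For a unit vector $v\perp u$, the choice $g_{k+1}=-b_{k+1}v$ satisfies the strong curvature condition and gives $\omega=0$. By (5) and (6),
$$d_{k+1}=b_{k+1}\big(v+\zeta(v)u\big),$$
where $\zeta$ is continuous and $|\zeta|\le1/2$. The cosine of the angle between $d_{k+1}$ and $e_1$ is
$$\frac{e_1^Tv+\zeta(v)/2}{\sqrt{1+\zeta(v)^2}}.$$
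At $v=-v_0$ it is negative. At $v=v_0$ it is at least $(\sqrt3/2-1/4)/\sqrt{5/4}>1/2$. The unit sphere of $u^\perp$ is connected because $n\ge3$, so some $v$ gives the value $1/2$. A step of length $b_{k+1}^{1/\nu}$ along the corresponding direction gives (21) at $k+1$.

Set $f_k=\sum_{i\ge k}b_i^{1+1/\nu}$. Then $f_k-f_{k+1}=\|g_k\|\|s_k\|\ge D_k$. For $k<l$, (21) gives $\sum_{i=k}^{l-1}\|s_i\|\le2\|x_l-x_k\|$. Hence
$$b_l\le b_k\le(2\|x_l-x_k\|)^\nu,\qquad f_k-f_l=\sum_{i=k}^{l-1}\|s_i\|^{1+\nu}\le(2\|x_l-x_k\|)^{1+\nu}.$$
Lemma 5 completes the proof. ∎

### 4.3. The roles of boundedness and dimension

Boundedness of the iterates cannot be omitted from the second assertion of Theorem 1, or from Theorem 3.

**Proposition 1.** *For $n\ge2$, there are a bounded function with Lipschitz gradient and a run of NTPA with strong Wolfe steps such that $\|g_{2j}\|=1$ for all $j$.*

*Proof.* Apply Lemma 6 with $w_j=4^je_1$, $b_j=\lambda_j=1$ and $\eta_j=2^{-j}$. Then $\|s_{2j-1}\|\ge2^j$, so (19) gives $\sum D_k<\infty$. Put $f_k=\sum_{l\ge k}D_l$. The values and gradients are bounded, and any two iterates are at distance at least $1$. Thus Lemma 5 applies with $\nu=1$. ∎

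For Lipschitz gradients, Theorem 4 does not extend to the plane.

**Proposition 2.** *Let $n=2$ and $\nu=1$. There is a positive sequence with summable cubes that is not a subsequence of $(\|g_k\|)$ for any step-related run under Assumptions 1 and 2 with $\Gamma$ bounded.*

*Proof.* We use a case of Bates' theorem [27]: the critical values of a function on $\mathbb R^2$ with Lipschitz gradient have Lebesgue measure zero.

Let $\mathcal K$ be the set of $C^1$ functions on $\mathbb R^2$ that vanish outside the unit disc and have a $1$-Lipschitz gradient. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact in the $C^1$ norm. Define
$$V_\varepsilon(F)=F(\{x:\|\nabla F(x)\|\le\varepsilon\})+[-\varepsilon,\varepsilon],\qquad\phi(\varepsilon)=\sup_{F\in\mathcal K}\operatorname{meas}V_\varepsilon(F).$$

We claim that $\phi(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there are $\varepsilon_m\to0$ and $F_m\to F$ in $\mathcal K$ with $\operatorname{meas}V_{\varepsilon_m}(F_m)\ge c_0>0$. For fixed $\varepsilon>0$ we have $V_{\varepsilon_m}(F_m)\subseteq V_\varepsilon(F)$ for large $m$, so $\operatorname{meas}V_\varepsilon(F)\ge c_0$. As $\varepsilon\downarrow0$, the compact sets $V_\varepsilon(F)$ decrease to the set of critical values of $F$. This contradicts Bates' theorem and proves the claim.

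Consider a run as in the statement. Multiplying $f$ by a smooth cutoff gives a compactly supported function $F$ with Lipschitz gradient that agrees with $f$ near $\Gamma$. For suitable $C_0\ge R\ge1$, the function $x\mapsto F(Rx)/C_0$ belongs to $\mathcal K$. It follows that $\operatorname{meas}V_\varepsilon(F)\le C_0\phi(\varepsilon)$.

Let $\varepsilon^2\le C_*$. If $\gamma_k=\varepsilon$, the interval $(f_k-\varepsilon^3/C_*,f_k]$ lies in $V_\varepsilon(F)$. By (17) it also lies in $(f_{k+2},f_k]$, so the intervals for indices of the same parity are disjoint. Therefore
$$\varepsilon^3\,\#\{k:\gamma_k=\varepsilon\}\le2C_*C_0\,\phi(\varepsilon).\tag{22}$$

Independently of the run, choose $0<\varepsilon_m\le2^{-m}$ with $\phi(\varepsilon_m)\le4^{-m}$. Form a sequence by listing $\lceil2^{-m}\varepsilon_m^{-3}\rceil$ copies of $\varepsilon_m$ for $m=1,2,\dots$. Its cubes are summable. If it were a subsequence of $(\gamma_k)$, then (22) would give $2^{-m}\le2C_*C_04^{-m}$ for all large $m$, which is impossible. ∎
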